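\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Flin}{F^{\mathrm{lin}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}

\title{Mixtures of Nonlinearities without Independent Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spectrum of the random feature matrix $F=f(WX;B)$ is usually computed by assuming that either the neurons or the samples are independent. Orthogonal, structured and tied weights acting on a fixed dataset have neither property. We show that independence is not needed. The matrices $W$ and $X$ may both be deterministic, as long as their input coordinates are matched by one uniformly random permutation. Under normalization and uniform integrability conditions, and with no near-orthogonality on either side, $F$ has the same asymptotic spectrum as its linear part plus Gaussian noise. The covariance of the noise is built from Hadamard powers of the Gram matrices of the weights and of the data. When the permutation is replaced by a random rotation, we obtain closed self-consistent equations. We also extend the equations of Adlam, Levinson and Pennington to iid weights of any law with finite variance. They hold for all mixtures of nonlinearities if and only if the Hadamard square of the data Gram matrix has limiting spectrum $\delta_1$.
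\end{abstract}

\section{Introduction}

A hidden layer with random weights is one of the few parts of a neural network that can be analyzed exactly when the width, the input dimension and the number of samples are comparable. The main fact in this regime is that the nonlinearity can be removed: for spectral purposes, the activations behave like a multiple of the preactivations plus independent noise.

Adlam, Levinson and Pennington \cite{ALP} established this for layers in which each neuron has its own activation function, for instance because it has its own bias. Their main theorem gives the limiting Stieltjes transform of the kernel matrix through two coupled equations. It requires iid Gaussian weights. It also requires that any two data points in $\R^d$ have correlation $O(d^{\epsilon-1/2})$ with $\epsilon<1/100$.

Weights are often far from iid. They may be orthogonal \cite{Yu}, built from Hadamard matrices to make multiplication fast \cite{Fastfood}, or shared by neurons with different activations \cite{CReLU}. If the dataset is fixed, then neither the rows nor the columns of the feature matrix are independent, and the usual argument of removing one of them is not available. In this work we show that a symmetry can take the place of independence. It is enough that the law of the weights does not depend on how the input coordinates are numbered.

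\subsection{Our contributions}

Our main result, Thm.~\ref{thm:main}, linearizes the feature matrix for any weight matrix with exchangeable columns, subject to normalization and uniform integrability conditions. This includes a deterministic matrix whose columns have been shuffled once, which uses $O(d\log d)$ random bits for order $d^2$ features. Neurons may be strongly correlated with one another, and so may samples. We derive the following consequences.
\begin{itemize}
\item For rotationally invariant weights with a general Gram matrix, the resolvent is described by closed self-consistent equations (Thm.~\ref{thm:sce}).
\item The familiar linearization, with independent noise entries, is valid for all mixtures exactly when the Hadamard squares of both Gram matrices are asymptotically the identity (Cor.~\ref{cor:white}).
\item The equations of \cite{ALP} hold for iid weights with only two moments, under a necessary and sufficient orthogonality condition (Cor.~\ref{cor:iid}). In particular, the correlations between samples may tend to zero at any rate.
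\end{itemize}

\subsection{Related work}

For iid data and weights, the spectrum was found in \cite{PW} and shown to be universal in \cite{BP}. Its description by a linear term plus noise is due to \cite{Peche}. Additive biases are considered in \cite{PS}, and heavy-tailed weights in \cite{GP}. Deterministic data with independent neurons are treated in \cite{LLC,ALP,FW,Chouard}. The explicit law in \cite{FW} assumes a Gram matrix of bounded norm and correlations $o(d^{-1/4})$. When the rows are independent, much finer information is now available, including optimal local laws \cite{FMPW,MM}. The replacement of each Hermite component by its own Gaussian matrix appears in polynomial scaling regimes in \cite{LY}.

The closest results without independent rows or columns concern special ensembles. The paper \cite{BMP} treats functions of stationary random fields, and \cite{SW} treats entrywise functions of orthogonally invariant matrices. The paper \cite{YMS} proves a comparison theorem under conditional concentration hypotheses and applies it to odd polynomials of the entries of a Haar frame. In our notation, that model has a Haar matrix between two factors whose Gram matrices are the identity. We know of no earlier result with two general factors, or with a permutation as the only source of randomness.

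\section{Preliminaries}

Let $W\in\R^{n\times d}$ and $X\in\R^{d\times m}$ be deterministic, with $d/m\to\phi$ and $d/n\to\psi$ in $(0,\infty)$. Our $d$ and $n$ are the $n_0$ and $n_1$ of \cite{ALP}. Let $\Pi$ be either a uniform $d\times d$ permutation matrix or a Haar orthogonal matrix. Given parameters $b_1,\dots,b_n$, which we call biases, put
\begin{equation}
Z=\frac{W\Pi X}{\sqrt d},\qquad F_{a\alpha}=f(Z_{a\alpha};b_a),\qquad G_F(z)=\Big(\frac1nF^\top F-zI\Big)^{-1}.
\end{equation}
A random $W$ with exchangeable columns, or with a right rotationally invariant law, has the same law as $W\Pi$. Such weights, and random biases independent of them, are therefore covered by conditioning.

Let $\Omega\in\R^{n\times n}$ contain the cosines of the angles between the rows of $W$, and let $\Gamma\in\R^{m\times m}$ contain those between the columns of $X$. A zero vector is given an arbitrary direction. We write $\circ$ for the entrywise product, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ for the operator, Frobenius and trace norms. The matrices $\min(\Gamma,T)$ and $(\Gamma-T)_+$ are defined spectrally.

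Let $N\sim\mathcal N(0,1)$ and let $h_r$ be the orthonormal Hermite polynomials. We assume that $f$ is measurable with $\E f(N;b)^2<\infty$, and set
\begin{equation}
\xi_r(b)=\E f(N;b)h_r(N),\quad \zeta(b)=\xi_1(b)^2,\quad \eta(b)=\sum_{r\ge1}\xi_r(b)^2,\quad \Xi_r=\diag(\xi_r(b_a)).
\end{equation}
Thus $\eta(b)$ is the variance of $f(N;b)$. It agrees with the $\eta$ of \cite{ALP} after the centering made in their proof. With independent standard Gaussian $n\times m$ matrices $\Theta_r$, define the \emph{linearized model}
\begin{equation}\label{eq:lin}
\Flin=\Xi_1Z+\Theta,\qquad \Theta=\sum_{r\ge2}\Xi_r\,(\Omega^{\circ r})^{1/2}\,\Theta_r\,(\Gamma^{\circ r})^{1/2}.
\end{equation}

We write $G\simeq G'$ if $\frac1m\tr A(G(z)-G'(z))\to0$ in probability for all $z\in\mathbb C\setminus[0,\infty)$ and all deterministic $A$ with $\|A\|\le1$. The choice $A=I$ compares the Stieltjes transforms, and hence the eigenvalue distributions.

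\subsection{Tools}

We use the following known facts.
\begin{itemize}
\item[(T1)] \emph{Combinatorial central limit theorem} \cite{Hoeffding}. Let $(c_{kl})$ be a $d\times d$ array with zero row and column sums, and let $\pi$ be a uniform permutation. Then $\sum_kc_{k\pi(k)}$ has mean zero and variance $\sum c_{kl}^2/(d-1)$. If this variance tends to $\sigma^2$ and $\max|c_{kl}|\to0$, the sum converges in law to $\mathcal N(0,\sigma^2)$.
\item[(T2)] \emph{Poincar\'e inequalities.} If $\pi'$ is $\pi$ composed with a uniform transposition, then $\Var u(\pi)\le d\,\E|u(\pi')-u(\pi)|^2$ \cite{DS}. A $1$-Lipschitz function has variance at most $1$ under a standard Gaussian measure, and at most $C/d$ under Haar measure on $SO(d)$ with the Frobenius metric \cite{AGZ}.
\item[(T3)] \emph{Matrix inequalities.} Entrywise multiplication by a correlation matrix preserves positivity and contracts $\|\cdot\|$ and $\|\cdot\|_1$. For $A,B\succeq0$, one has $\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_1$ \cite{PSt}.
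\end{itemize}

\section{Results for the Stieltjes transform}

\subsection{Main theorem}

We impose three conditions.
\begin{enumerate}
\item \emph{Normalization.} The rows of $W$ satisfy $\frac1n\sum_a\big||W_{a\cdot}|^2/d-1\big|\to0$, and the spectrum of $\Omega$ is uniformly integrable:
\[\lim_{T\to\infty}\limsup_{n\to\infty}\tfrac1n\tr(\Omega-T)_+=0.\]
The same holds for the columns of $X$ and for $\Gamma$.
\item \emph{Spread entries, required only when $\Pi$ is a permutation.} We have $|W\one|=O(n)$ and
\[\lim_{T\to\infty}\limsup_{n\to\infty}\frac1{n^2}\Big(\sum_{a,k}W_{ak}^21_{|W_{ak}|>T}+\sum_{k,\alpha}X_{k\alpha}^21_{|X_{k\alpha}|>T}\Big)=0.\]
\item \emph{Approximable activations.} For each $\e>0$ there is a finite set $\mathcal F\subset C_c^\infty(\R)$ with the following property. For large $n$ and all but $\e n$ indices $a$, some $\bar f\in\mathcal F$ satisfies
\[\E\big(f(N;b_a)-\bar f(N)\big)^2+\frac1m\sum_\alpha\E\big(f(Z_{a\alpha};b_a)-\bar f(Z_{a\alpha})\big)^2\le\e.\]
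\end{enumerate}
The bound on $W\one$ says that typical row sums are $O(\sqrt d)$, as they are for random signs. Given the first two assumptions, the third holds in each of the following cases (almost surely, if the biases are random); see Sec.~\ref{app:act}.
\begin{itemize}
\item[(i)] The $b_a$ are iid from any law $\mu_B$, and each $f(\cdot;b)$ is continuous almost everywhere with at most linear growth.
\item[(ii)] The $b_a$ are iid, $\Pi$ is Haar, the norms in Assumption~1 converge uniformly, and there is $\sigma>1$ with $\E f(\sigma N;b)^2<\infty$ for all $b$. This covers the activations of \cite{ALP}.
\item[(iii)] The $b_a\in\R^k$ have tight empirical distributions, $f$ is jointly continuous, and $|f(t;b)|\le C(b)(1+|t|)$ with $C$ locally bounded.
\end{itemize}

\begin{theorem}\label{thm:main}
Let $\Pi$ be a uniform permutation matrix or a Haar orthogonal matrix. Under Assumptions 1--3,
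\[G_F\simeq G_{\Flin}.\]
\end{theorem}

By Assumption~1, the test matrix $A$ may also be $\Gamma$ or $X^\top X/d$. The theorem therefore covers both of the transforms studied in \cite{ALP}. The proofs for this section are in the supplementary material.

\begin{remark}
If the spectrum of $\Gamma$ converges to $\mu_X$, uniform integrability means that $\mu_X$ has mean one. This is not listed among the hypotheses of \cite{ALP}, but their conclusion forces it. Take $f(t)=t^3-3t$ under their hypotheses, with unit variances. The off-diagonal entries of $\E F^\top F/n$ are $O(d^{3\epsilon-3/2})$, so its norm is eventually at most $7$. Operator convexity of the inverse gives $\E G_F(-\gamma)\succeq(\gamma+7)^{-1}I$. Their formula for the limit of $\frac1m\tr(X^\top XG_F(-\gamma)/d)$ is at most $\gamma^{-1}\int S\,d\mu_X$. Letting $\gamma\to\infty$ shows that the mean is one.
\end{remark}

\begin{remark}
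Random signs cannot replace the permutation. Let $W=X$ be the Walsh--Hadamard matrix indexed by a vector space over $\mathbb F_2$, let $\Pi=\diag(\e_k)$ have iid signs, and let $f(t)=t^2-1$. Apart from one zero, the singular values of $F/\sqrt d$ are $d^{-1/2}|\sum_k\e_k\e_{k+j}|$ for $j\ne0$. Each converges in law to $\sqrt2|N|$, whereas $\Flin=\sqrt2\,\Theta_2$ follows a quarter-circle law.
\end{remark}

\subsection{Self-consistent equations and limiting results}

For a random rotation, the linearized model can be solved. Put $\Omega_r=\Xi_r\Omega^{\circ r}\Xi_r$ and $\Gamma_r=\Gamma^{\circ r}$, and consider the system
\begin{equation}\label{eq:sce}
\begin{aligned}
Q&=\Big(-zI+\kappa p_1\Gamma_1+\sum_{r\ge2}p_r\Gamma_r\Big)^{-1},& q_r&=\tfrac1n\tr\Gamma_rQ,\\
P&=\Big(I+\kappa q_1\Omega_1+\sum_{r\ge2}q_r\Omega_r\Big)^{-1},& p_r&=\tfrac1n\tr\Omega_rP,\\
\kappa&=1+\tfrac nd\,\kappa^2p_1q_1.
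\end{aligned}
\end{equation}

\begin{theorem}\label{thm:sce}
For each $n$ and all sufficiently negative $z$, Eq.~\eqref{eq:sce} has a unique solution with $P,Q\succ0$ and $1\le\kappa\le2$. The matrices $P(z)$ and $Q(z)$ extend analytically to $\mathbb C\setminus[0,\infty)$. If $\Pi$ is Haar and Assumptions 1 and 3 hold, then $G_F\simeq Q$.
\end{theorem}

The Hadamard powers disappear when the vectors are close enough to orthogonal. We call $\Gamma$ \emph{nearly orthogonal} if the eigenvalue distribution of $\Gamma\circ\Gamma$ converges to $\delta_1$, and likewise for $\Omega$.

\begin{corollary}\label{cor:white}
Suppose Assumptions 1 and 2 hold, and let $F^{\rm white}=\Xi_1Z+\diag(\eta(b_a)-\zeta(b_a))^{1/2}\Theta_2$. Then $G_F\simeq G_{F^{\rm white}}$ for all mixtures satisfying Assumption 3 if and only if $\Omega$ and $\Gamma$ are both nearly orthogonal. For this it suffices that their largest off-diagonal entries tend to zero in absolute value.
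\end{corollary}

We can now return to the equations of \cite{ALP}. With $S\sim\mu_X$ and $B\sim\mu_B$, they read
\begin{equation}\label{eq:alp}
\begin{gathered}
s=\E\frac1{C_0+SC_1},\qquad \tilde s=\E\frac S{C_0+SC_1},\\
C_0=-z+\E\frac{\eta(B)-\zeta(B)}{D(B)},\qquad C_1=\E\frac{\zeta(B)}{D(B)},\qquad D=1+\frac\psi\phi\big(\zeta\tilde s+(\eta-\zeta)s\big).
\end{gathered}
\end{equation}
We mean the unique positive solution for $z<0$, continued analytically.

\begin{corollary}\label{cor:iid}
Let $Z=WX/\sqrt d$, where $W$ has iid entries from any fixed law with mean $0$ and variance $1$. Let $X$ satisfy Assumptions 1 and 2, let the spectrum of $\Gamma$ converge to $\mu_X$, and let the mixture be as in case (i), with biases independent of $W$. If $\Gamma$ is nearly orthogonal, then for every $z\notin[0,\infty)$,
\[\tfrac1m\tr G_F(z)\to s(z)\quad\text{and}\quad\tfrac1m\tr\big(\tfrac1dX^\top XG_F(z)\big)\to\tilde s(z)\]
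in probability. Conversely, if the first limit holds for every single activation $f\in C_c^\infty$, then $\Gamma$ is nearly orthogonal.

For Gaussian $W$, Assumption 2 is not needed, and case (ii) is also allowed if $|X_{\cdot\alpha}|^2/d\to1$ uniformly.
\end{corollary}

\subsection{Examples}

\paragraph{Orthogonal weights.} Let $n\le d$, $\Omega=I$, let $\Pi$ be Haar, and let $\Gamma$ be nearly orthogonal. The system \eqref{eq:sce} for $F^{\rm white}$ is then Eq.~\eqref{eq:alp}, with empirical averages and with the two changes
\[C_1=\kappa\,\E\frac{\zeta(B)}{D(B)},\qquad D=1+\frac mn\big(\kappa\zeta\tilde s+(\eta-\zeta)s\big),\qquad\text{where }\kappa=\Big(1-\frac mdC_1\tilde s\Big)^{-1}.\]
Orthogonality thus rescales the linear part of each activation and leaves the nonlinear part unchanged.

\paragraph{A shuffled Hadamard matrix.} Let $W$ be any Hadamard matrix and $\Pi$ a permutation. Take a single activation, and nearly orthogonal data satisfying Assumption 2. The matrix $W\Pi/\sqrt d$ is orthogonal and $\Theta_2$ is rotationally invariant. Hence $G_{F^{\rm white}}$ has the same law as in the previous example, and the same equations apply.

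\paragraph{Tied and heavy-tailed weights.} If each weight vector is used twice, then $\Omega$ is not nearly orthogonal, but Thms.~\ref{thm:main} and \ref{thm:sce} still apply. They also apply to iid symmetric stable weights with iid Gaussian data, a case of the model in \cite{GP}. There the data supply the rotation. The row norms of $W$, scaled so as to be tight, are absorbed into $b_a$ as in case (iii). Uniform integrability follows from $\E\tr\Omega^2\le n+n^2/d$. Eq.~\eqref{eq:sce} then describes the resolvent conditionally on $W$ and $X^\top X$.

\section{Statistical implications}

Consider the noisy autoencoder of \cite{ALP}. The targets are $Y=AX+\epsilon\in\R^{n_2\times m}$, where $\E A^\top A=\frac{n_2}d\sigma_A^2I$ and $\epsilon$ has iid centered entries of variance $\sigma_\epsilon^2$. The matrices $A$, $\epsilon$ and $F$ are independent. Let $W_2^*$ minimize $\|Y-W_2F\|_F^2+n\gamma\|W_2\|_F^2$ for some $\gamma>0$, and set $E_{\rm train}(F)=\frac1{n_2m}\E_{A,\epsilon}\|Y-W_2^*F\|_F^2$.

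\begin{corollary}
Under Assumptions 1--3, $E_{\rm train}(F)-E_{\rm train}(\Flin)\to0$ in probability. If $\Pi$ is Haar, then
\[E_{\rm train}(F)-\frac{\gamma^2}m\tr\big[(\sigma_A^2\Gamma+\sigma_\epsilon^2I)\,Q'(-\gamma)\big]\to0\quad\text{in probability}.\]
\end{corollary}

\begin{proof}
The residual is $\gamma YG_F(-\gamma)$, and $G_F^2=G_F'$. Therefore
\[E_{\rm train}(F)=\frac{\gamma^2}m\tr\big[(\sigma_A^2X^\top X/d+\sigma_\epsilon^2I)\,G_F'(-\gamma)\big].\]
The normalized traces in Thms.~\ref{thm:main} and \ref{thm:sce} are analytic and locally bounded uniformly in $n$. Cauchy's formula carries their convergence over to the derivatives.
\end{proof}

In the setting of the second example, a shuffled Walsh--Hadamard transform therefore has the same asymptotic training error as a Haar orthogonal layer. It can be applied to a sample in $O(d\log d)$ operations.

\section{Conclusions}

The linearization of a random feature matrix does not depend on independent neurons or on nearly orthogonal data. Exchangeability of the input coordinates is enough, and correlations among neurons or samples enter through the Hadamard powers in Eq.~\eqref{eq:lin}. The equations of \cite{ALP} describe the case where the weights are iid and these powers are asymptotically trivial.

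Our results concern normalized traces at a fixed spectral parameter. They give no rate of convergence and do not locate outliers. For a general permuted $W$, they reduce the problem to the linear matrix $Z$ but do not give a closed equation.

\begin{thebibliography}{99}\small
\bibitem{ALP} B.~Adlam, J.~Levinson, J.~Pennington. A random matrix perspective on mixtures of nonlinearities in high dimensions. arXiv:1912.00827.
\bibitem{AGZ} G.~Anderson, A.~Guionnet, O.~Zeitouni. \emph{An Introduction to Random Matrices}. Cambridge, 2010.
\bibitem{BMP} M.~Banna, F.~Merlev\`ede, M.~Peligrad. On the limiting spectral distribution for a large class of symmetric random matrices with correlated entries. \emph{Stochastic Process. Appl.}, 2015.
\bibitem{BP} L.~Benigni, S.~P\'ech\'e. Eigenvalue distribution of nonlinear models of random matrices. arXiv:1904.03090.
\bibitem{Bolthausen} E.~Bolthausen. An estimate of the remainder in a combinatorial central limit theorem. \emph{Z. Wahrsch. Verw. Gebiete}, 1984.
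\bibitem{Chatterjee} S.~Chatterjee. A generalization of the Lindeberg principle. \emph{Ann. Probab.}, 2006.
\bibitem{CM} S.~Chatterjee, E.~Meckes. Multivariate normal approximation using exchangeable pairs. \emph{ALEA}, 2008.
\bibitem{Chouard} C.~Chouard. Deterministic equivalent of the conjugate kernel matrix associated to artificial neural networks. arXiv:2306.05850.
\bibitem{DS} P.~Diaconis, M.~Shahshahani. Generating a random permutation with random transpositions. \emph{Z. Wahrsch. Verw. Gebiete}, 1981.
\bibitem{FMPW} Z.~Fan, R.~Ma, E.~Paquette, Z.~Wang. Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960.
\bibitem{FW} Z.~Fan, Z.~Wang. Spectra of the conjugate kernel and neural tangent kernel for linear-width neural networks. \emph{NeurIPS}, 2020.
\bibitem{GP} A.~Guionnet, V.~Piccolo. Global law of conjugate kernel random matrices with heavy-tailed weights. Preprint, 2025.
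\bibitem{Hoeffding} W.~Hoeffding. A combinatorial central limit theorem. \emph{Ann. Math. Statist.}, 1951.
\bibitem{Fastfood} Q.~Le, T.~Sarl\'os, A.~Smola. Fastfood: approximating kernel expansions in loglinear time. \emph{ICML}, 2013.
\bibitem{LLC} C.~Louart, Z.~Liao, R.~Couillet. A random matrix approach to neural networks. \emph{Ann. Appl. Probab.}, 2018.
\bibitem{LY} Y.~M.~Lu, H.-T.~Yau. An equivalence principle for the spectrum of random inner-product kernel matrices with polynomial scalings. arXiv:2205.06308.
\bibitem{MM} R.~Ma, T.~Misiakiewicz. The anisotropic local law for sample covariance matrices under quadratic-form concentration. arXiv:2609.09440.
\bibitem{NP} I.~Nourdin, G.~Peccati. \emph{Normal Approximations with Malliavin Calculus}. Cambridge, 2012.
\bibitem{PaSh} L.~Pastur, M.~Shcherbina. \emph{Eigenvalue Distribution of Large Random Matrices}. AMS, 2011.
\bibitem{Peche} S.~P\'ech\'e. A note on the Pennington--Worah distribution. \emph{Electron. Commun. Probab.}, 2019.
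\bibitem{PW} J.~Pennington, P.~Worah. Nonlinear random matrix theory for deep learning. \emph{NeurIPS}, 2017.
\bibitem{PS} V.~Piccolo, D.~Schr\"oder. Analysis of one-hidden-layer neural networks via the resolvent method. arXiv:2105.05115.
\bibitem{PSt} R.~Powers, E.~St{\o}rmer. Free states of the canonical anticommutation relations. \emph{Comm. Math. Phys.}, 1970.
\bibitem{CReLU} W.~Shang, K.~Sohn, D.~Almeida, H.~Lee. Understanding and improving convolutional neural networks via concatenated rectified linear units. \emph{ICML}, 2016.
\bibitem{SW} R.~Speicher, A.~Wendel. Entrywise application of non-linear functions on orthogonally invariant matrices. Preprint, 2024.
\bibitem{Stein} C.~Stein. \emph{Approximate Computation of Expectations}. IMS, 1986.
\bibitem{YMS} E.~Young, G.~Mont\'ufar, R.~Sonthalia. Asymptotic equivalence of resolvent statistics with data-dependent probes. arXiv:2612.49118.
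\bibitem{Yu} F.~Yu, A.~Suresh, K.~Choromanski, D.~Holtmann-Rice, S.~Kumar. Orthogonal random features. \emph{NeurIPS}, 2016.
\end{thebibliography}

\newpage
\appendix
\begin{center}\textbf{\large Supplementary Materials}\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Outline of the proof}

Sec.~\ref{app:red} reduces Thm.~\ref{thm:main} to smooth activations and exactly normalized matrices. It also shows that any fixed number of entries of $Z$ are nearly Gaussian.

Sec.~\ref{app:comp} interpolates between the nonlinear part of $F$ and $\Theta$, keeping the linear part in place. We integrate by parts with a random transposition, following Stein's method of exchangeable pairs \cite{Stein,CM}. A transposition changes $Z$ by the outer product of a vector taken from $W$ and a vector taken from $X$. A coupling of the kind used in \cite{Bolthausen} makes these two vectors independent of $Z$. What remains is the fluctuation of a Stein kernel, as in \cite{NP}, tested against two resolvents. We bound it uniformly over those resolvents, so no independence between them and $Z$ is required.

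Sec.~\ref{app:sce} solves the linearized model by standard Gaussian and Haar integration by parts \cite{PaSh}. Sec.~\ref{app:cor} proves Cors.~\ref{cor:white} and \ref{cor:iid}.

Throughout, $a,c$ index neurons, $\alpha,\beta$ index samples, and $i,j,k,l$ index input coordinates. Recall that $n\asymp m\asymp d$. Uniform integrability implies $\|\Omega\|+\|\Gamma\|=o(n)$. By (T3), it also passes to each Hadamard power of $\Omega$ and $\Gamma$.

\section{Reductions and correlation structure}\label{app:red}

\subsection{Test functions}

Fix $\omega$ with $\omega^2=z$ and $\Im\omega>0$. For an $n\times m$ matrix $F$ and a matrix $A$ of size $n+m$ with $\|A\|\le1$, put
\[\hat F=\begin{pmatrix}0&F\\F^\top&0\end{pmatrix},\qquad R=(\hat F/\sqrt n-\omega)^{-1},\qquad\Psi(F)=\tfrac1n\tr AR.\]
The lower right block of $R$ is $\omega G_F(z)$. It therefore suffices to prove $\Psi(F)-\Psi(\Flin)\to0$ in probability. The resolvent identity gives
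\begin{equation}\label{eq:pert}
|\Psi(F)-\Psi(F')|\le\frac Cn\min\big\{\|F-F'\|_F,\ \rank(F-F')\big\}
\end{equation}
and
\begin{equation}\label{eq:hess}
\Psi''(F)[\Delta,\Delta']=n^{-2}\tr\big(RAR\hat\Delta R\hat\Delta'+RAR\hat\Delta'R\hat\Delta\big).
\end{equation}
Passing from $F$ to $F'$ changes $R$ by at most $C\|F-F'\|_F/\sqrt n$ in Frobenius norm. H\"older's inequality then yields
\begin{align}
|\Psi''(F)[\Delta,\Delta']|&\le Cn^{-2}\min\big\{\|\Delta\|_F\|\Delta'\|_F,\ \|\Delta\|_1\|\Delta'\|\big\},\label{eq:h1}\\
|(\Psi''(F)-\Psi''(F'))[\Delta,\Delta']|&\le Cn^{-5/2}\|F-F'\|_F\|\Delta\|_F\|\Delta'\|.\label{eq:h2}
\end{align}

\subsection{Normalization}

\begin{lemma}\label{lem:red}
It suffices to prove Thm.~\ref{thm:main} when $\Pi$ is a permutation and the following also hold.
\begin{itemize}
\item[(a)] The functions $f(\cdot;b_a)$ belong to a fixed finite subset of $C_c^\infty$.
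\item[(b)] Every row of $W$ and every column of $X$ has sum zero, norm $\sqrt d$, and entries bounded by $\log d$.
\end{itemize}
\end{lemma}

\begin{proof}
We first construct matrices satisfying (b) in the permutation case. Let $W^\circ$ and $X^\circ$ be obtained by centering the rows of $W$ and the columns of $X$. Assumption 1 gives $\|W\|+\|X\|=o(n)$, so centering changes each matrix by $o(n)$ in Frobenius norm. Moreover,
\[Z=d^{-1/2}W^\circ\Pi X^\circ+d^{-3/2}(W\one)(X^\top\one)^\top.\]
The last term has Frobenius norm $o(n)$, because $|W\one|=O(n)$ and $|X^\top\one|=o(n^{3/2})$.

In each row of $W$, set to zero the entries exceeding $\frac18\log d$ in absolute value, and then center the row. If its norm is at least $\sqrt d/2$, rescale it to norm $\sqrt d$. Otherwise replace it by a fixed centered vector with bounded entries and norm $\sqrt d$. Treat the columns of $X$ in the same way. By Assumptions 1 and 2, both matrices change by $o(n)$ in Frobenius norm.

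For centered matrices, (T1) gives $\E\|W_1\Pi X_1\|_F^2=\|W_1\|_F^2\|X_1\|_F^2/(d-1)$. Hence the new preactivations $\bar Z$ satisfy
\begin{equation}\label{eq:Zclose}
\E\|Z-\bar Z\|_F^2=o(n^2).
\end{equation}
In particular $\E\|Z\|_F^2=O(n^2)$. This bound is immediate when $\Pi$ is Haar.

For either choice of $\Pi$, replace each activation by the function $\bar f$ of Assumption 3, and by zero on the exceptional rows. This changes both $F$ and $\Flin$ by a matrix of rank at most $\e n$, plus a matrix with mean square Frobenius norm at most $C\e n^2$. By Eq.~\eqref{eq:pert}, we may assume (a).

If $\Pi$ is Haar, then $W\Pi X$ has the law of $(WO_1)\Pi_0(O_2X)$, with independent Haar matrices $O_1,O_2$ and a permutation $\Pi_0$. The matrices $\Omega$ and $\Gamma$ are unchanged. The average fourth powers of the entries of $WO_1$ and $O_2X$, and the quantity $|WO_1\one|/n$, have bounded expectations. Any sequence for which these three quantities are at most $T$ satisfies Assumption 2. So the permutation case of the theorem holds uniformly over such matrices. Condition on $O_1,O_2$ and let $T\to\infty$.

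Finally, pass to the normalized matrices. They still satisfy Assumptions 1 and 2, since $\Omega$ and $\Gamma$ change by $o(n)$ in trace norm. By (T3), each $(\Omega^{\circ r})^{1/2}$ and $(\Gamma^{\circ r})^{1/2}$ changes by $o(\sqrt n)$ in Frobenius norm. Under (a) we have $\sum_r\|\Xi_r\|^2\le C$, with uniformly small tails. Together with Eq.~\eqref{eq:Zclose}, this shows that $F$ and $\Flin$ change by $o_P(n)$ in Frobenius norm.
\end{proof}

\subsection{Local Gaussianity}

Assume (a) and (b). Let $\tilde Z$ be a centered Gaussian matrix with $\E\tilde Z_{a\alpha}\tilde Z_{c\beta}=\Omega_{ac}\Gamma_{\alpha\beta}$. By (T1), the covariance of $Z$ is $d/(d-1)$ times that of $\tilde Z$.

\begin{lemma}\label{lem:clt}
Let $\varphi$ be a bounded continuous function of a fixed number of entries. Then $\E\varphi(Z)-\E\varphi(\tilde Z)\to0$, uniformly in the choice of the entries.

Next, let $\varphi_1,\dots,\varphi_4$ be such functions from a fixed finite family. Suppose that the entries of $\tilde Z$ used by different $\varphi_i$ have correlations at most $\e$ in absolute value. Then
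\[\Big|\E\prod_{i=1}^4\big(\varphi_i(Z)-\E\varphi_i(\tilde Z)\big)\Big|\le\delta(\e)+o(1)\]
uniformly, where $\delta(\e)\to0$ as $\e\to0$.
\end{lemma}

\begin{proof}
Given any sequence of choices, pass to a subsequence along which the covariances converge. A linear combination of the chosen entries has the form in (T1), with $\max|c_{kl}|\le C\log^2d/\sqrt d$. The Cram\'er--Wold theorem gives the first claim.

For the second claim, we may therefore replace $Z$ by $\tilde Z$. The expectation is then a continuous function on a compact set of correlation matrices. It vanishes when the four groups of entries are uncorrelated.
\end{proof}

We say that $a$ and $c$ are \emph{neighbors} if $|\Omega_{ac}|>\e$, and likewise for samples. Since $\sum_c\Omega_{ac}^2\le\|\Omega\|$, for fixed $\e\in(0,1)$ we have, uniformly,
\begin{equation}\label{eq:nbr}
\text{every index has }o(n)\text{ neighbors}.
\end{equation}

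\subsection{Verifying Assumption 3}\label{app:act}

For the original matrices, let $\nu_a$ be the law of $Z_{a\alpha}$ with $\alpha$ uniformly random. Outside a set of $o(n)$ rows, $\nu_a\to\mathcal N(0,1)$ uniformly in $a$, weakly and with second moments. For permutations this follows from Eq.~\eqref{eq:Zclose} and the first part of Lem.~\ref{lem:clt}, neither of which involves the activations. For Haar matrices it follows from the law of a coordinate on the sphere. In case (ii), the densities of the $Z_{a\alpha}$ also converge pointwise and are bounded by a multiple of the $\mathcal N(0,\sigma^2)$ density.

In cases (i) and (ii), fix a sequence in $C_c^\infty$ that is dense in Gaussian $L^2$. Let $\bar f_b$ be its first member with $\E(f(N;b)-\bar f_b(N))^2<\e/3$. For each $b$, the integral $\int(f(\cdot;b)-\bar f_b)^2d\nu_a$ converges to this Gaussian expectation, uniformly over the retained rows. By Egorov's theorem, there is a set of biases of measure greater than $1-\e/2$ on which the convergence is uniform and only finitely many $\bar f_b$ occur. The law of large numbers gives Assumption 3.

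In case (iii), restrict to a compact set containing all but $\e n/2$ of the biases. Convergence of second moments allows us to cut the activations off at large $|t|$. The resulting family is equicontinuous, so it has a finite uniform net in $C_c^\infty$.

\section{Comparison with the linearized model}\label{app:comp}

We now prove Thm.~\ref{thm:main} under the conditions of Lem.~\ref{lem:red}. Define
\[g_a(t)=f(t;b_a)-\xi_0(b_a)-\xi_1(b_a)t,\qquad v_a(t)=\int_0^\infty\E g_a\big(e^{-u}t+\sqrt{1-e^{-2u}}\,N\big)\,du.\]
All derivatives of $g_a$ and $v_a$ of positive order are bounded. We have $v_a=\sum_{r\ge2}r^{-1}\xi_r(b_a)h_r$, so
\begin{equation}\label{eq:ou}
v_a''(t)-tv_a'(t)=-g_a(t),\qquad\E v_a'(N)=0.
\end{equation}
Write $g(Z)$ for the matrix with entries $g_a(Z_{a\alpha})$, and similarly for the other functions. Put $U=g'(Z)$, $V=v'(Z)$, $\tilde U=g'(\tilde Z)$ and $\tilde V=v'(\tilde Z)$. These four matrices have bounded entries. Since $h_r'=\sqrt r\,h_{r-1}$,
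\begin{equation}\label{eq:cov}
\E\Theta_{a\alpha}\Theta_{c\beta}=\sum_{r\ge2}\xi_r(b_a)\xi_r(b_c)(\Omega_{ac}\Gamma_{\alpha\beta})^r=\Omega_{ac}\Gamma_{\alpha\beta}\,\E\tilde U_{a\alpha}\tilde V_{c\beta}.
\end{equation}
We interpolate along
\[F_t=\Xi_1Z+\sqrt t\,g(Z)+\sqrt{1-t}\,\Theta,\qquad0\le t\le1.\]
Then $F_0=\Flin$, and $F-F_1$ has rank at most one. All estimates below are uniform in $t$.

\subsection{The exchangeable pair}

Let $w_k\in\R^n$ be the columns of $W$ and $x_k\in\R^m$ the rows of $X$, so that $Z=d^{-1/2}\sum_kw_{\pi(k)}x_k^\top$. Choose a uniform pair $k\ne l$, and let $Z'$ and $F_t'$ correspond to the permutation with the values at $k$ and $l$ exchanged. Then
\begin{equation}\label{eq:swap}
Z'-Z=-d^{-1/2}yx^\top,\qquad y=w_{\pi(k)}-w_{\pi(l)},\quad x=x_k-x_l.
\end{equation}
The vectors $y$ and $x$ are independent of each other, with
\begin{equation}\label{eq:yx}
\E yy^\top=\tfrac{2d}{d-1}\Omega,\qquad\E xx^\top=\tfrac{2d}{d-1}\Gamma.
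\end{equation}
By Assumption 2 and Jensen's inequality, $|y|^2/n$ and $|x|^2/n$ are uniformly integrable. By independence,
\begin{equation}\label{eq:ui}
|y|^2|x|^2/n^2\ \text{ is uniformly integrable}.
\end{equation}

\begin{lemma}\label{lem:gen}
$\E\big\|\tfrac{d-1}2\,\E[v(Z')-v(Z)\mid\pi]+g(Z)\big\|_F^2=o(n^2)$.
\end{lemma}

\begin{proof}
Sum over $k$ and $l$, using $\sum w_k=0$ and $\sum x_k=0$. This gives $\E[Z'-Z\mid\pi]=-\frac2{d-1}Z$ and
\[\E[y_a^2x_\alpha^2\mid\pi]=\frac d{d-1}\Big(2+\frac2d\sum_kW_{a\pi(k)}^2X_{k\alpha}^2+\frac4dZ_{a\alpha}^2\Big).\]
The average $\frac1d\sum_kW_{a\pi(k)}^2X_{k\alpha}^2$ has mean $1$ and, by (T1), variance $O(\log^8d/d)$. Also, $Z_{a\alpha}^2/d$ is at most $1$ and has mean $O(1/d)$. The conditional expectation thus tends to $4$ in $L^2$, uniformly in $a$ and $\alpha$.

Expand $v_a(Z'_{a\alpha})$ to second order. After multiplication by $d$, the remainder is $O(\log^6d/\sqrt d)$. The claim follows from Eq.~\eqref{eq:ou}.
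\end{proof}

The next lemma is where we use that the linear part has been removed from $g$.

\begin{lemma}\label{lem:op}
$\E\|V\circ yx^\top\|^2=o(n^2)$.
\end{lemma}

\begin{proof}
We have $\|V\|^4\le\sum V_{a\alpha}V_{a\beta}V_{c\alpha}V_{c\beta}$. By Eq.~\eqref{eq:nbr}, in all but $o(n^4)$ terms neither $a,c$ nor $\alpha,\beta$ are neighbors. Since $\E\tilde V=0$, Lem.~\ref{lem:clt} gives $\E\|V\|^4=o(n^4)$.

Let $y_{>T}$ and $x_{>T}$ keep only the coordinates that exceed $T$ in absolute value. As $V\circ yx^\top=\diag(y)V\diag(x)$,
\[\|V\circ yx^\top\|\le T^2\|V\|+C|y_{>T}||x|+C|y||x_{>T}|.\]
Let $n\to\infty$ and then $T\to\infty$, using Assumption 2.
\end{proof}

\begin{lemma}[Decoupling]\label{lem:dec}
Let $i\ne j$ be a further independent uniform pair, and put $y^*=w_i-w_j$. There is a permutation $\pi^*$ such that $(\pi^*,y^*,x)$ has the law of $(\pi,y,x)$, and the corresponding matrix $Z^*$ satisfies
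\[\|Z^*-Z\|_F=O_P(\sqrt n),\qquad\max_{a,\alpha}|Z^*_{a\alpha}-Z_{a\alpha}|\le C\log^2d/\sqrt d.\]
\end{lemma}

\begin{proof}
Exchange two values of $\pi$ so that $k\mapsto i$, and then two values so that $l\mapsto j$. Given $i,j,k,l$, the result $\pi^*$ is uniform among the permutations with these two constraints. This proves the identity in law.

The permutations differ only at the positions $k,l,\pi^{-1}(i),\pi^{-1}(j)$, where they take values among $i,j,\pi(k),\pi(l)$. Each of these eight indices is uniformly distributed. So $\sqrt d\,(Z^*-Z)$ is a sum of at most eight outer products of vectors with norm $O_P(\sqrt n)$ and entries bounded by $\log d$.
\end{proof}

\subsection{Integration by parts}

By Eq.~\eqref{eq:pert}, $|\Psi'(F)[\Delta]|\le C\|\Delta\|_F/n$. Lem.~\ref{lem:gen} and the exchangeability of the two permutations give
\[\E\Psi'(F_t)[g(Z)]=\frac{d-1}4\,\E\big(\Psi'(F_t')-\Psi'(F_t)\big)[v(Z')-v(Z)]+o(1).\]
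Up to errors of Frobenius norm $O(n\log^4d/\sqrt d)$, Eq.~\eqref{eq:swap} gives
\[-\sqrt d\,(F_t'-F_t)=\Xi_1yx^\top+\sqrt t\,U\circ yx^\top,\qquad-\sqrt d\,(v(Z')-v(Z))=V\circ yx^\top.\]
Write the difference of gradients as an integral of $\Psi''$ along the segment from $F_t$ to $F_t'$. By Eq.~\eqref{eq:h1}, the errors above contribute $O(\log^6d/\sqrt d)$. The rank-one term $\Xi_1yx^\top$ contributes at most
\[Cn^{-2}\,\E\big[|y||x|\,\|V\circ yx^\top\|\big]=o(1),\]
by Eq.~\eqref{eq:h1} and Lem.~\ref{lem:op}.

In the remaining term, move the argument of $\Psi''$ to $F_t$. By Eq.~\eqref{eq:h2} and Lem.~\ref{lem:op}, the cost is
\[n^{-5/2}\cdot O_P(\sqrt n)\cdot O_P(n)\cdot o_P(n)=o_P(1).\]
The cost is also at most $C|y|^2|x|^2/n^2$, so its expectation tends to zero by Eq.~\eqref{eq:ui}. Thus
\begin{equation}\label{eq:ibp}
\E\Psi'(F_t)[g(Z)]=\frac{\sqrt t}4\,\E\Psi''(F_t)[U\circ yx^\top,V\circ yx^\top]+o(1).
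\end{equation}

Evaluate the right side at $(\pi^*,y^*,x)$, and then replace $\pi^*$ by $\pi$ in $F_t$, $U$ and $V$. By Lem.~\ref{lem:dec}, the replacement in $F_t$ costs $o(1)$ by the estimate just made. The replacement in $U$ and $V$ costs $O(\log^6d/\sqrt d)$ by Eq.~\eqref{eq:h1}. Now $\pi$, $y^*$ and $x$ are independent, so we can average over the last two with Eq.~\eqref{eq:yx}.

For the Gaussian term we use ordinary integration by parts and Eq.~\eqref{eq:cov}. Altogether,
\begin{equation}\label{eq:deriv}
\frac{d}{dt}\E\Psi(F_t)=\frac12\,\E\sum_{a,c,\alpha,\beta}\partial_{a\alpha}\partial_{c\beta}\Psi(F_t)\;\Omega_{ac}\Gamma_{\alpha\beta}\,\chi_{a\alpha,c\beta}+\frac{o(1)}{\sqrt t},
\end{equation}
where $\chi_{a\alpha,c\beta}=U_{a\alpha}V_{c\beta}-\E\tilde U_{a\alpha}\tilde V_{c\beta}$.

\subsection{The remaining term is small}

\begin{lemma}\label{lem:key}
The sum in Eq.~\eqref{eq:deriv} tends to zero in $L^1$.
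\end{lemma}

\begin{proof}
\emph{Truncation.} Suppose the prefactors $\Omega,\Gamma$ are replaced by any $\Omega'',\Gamma''\succeq0$, with $\chi$ unchanged. Take independent Gaussian vectors $y,x$ with these covariances. The sum is then the average of $\Psi''(F_t)[U\circ yx^\top,V\circ yx^\top]$ over $y,x$, minus the analogous average with $\tilde U,\tilde V$. By Eq.~\eqref{eq:h1}, it is at most $Cn^{-2}\tr\Omega''\tr\Gamma''$ in absolute value. By Assumption 1, it therefore suffices to treat the prefactors $\Omega'=\min(\Omega,T)$ and $\Gamma'=\min(\Gamma,T)$ for fixed $T$. Their rows have Euclidean norm at most $T$.

\emph{Two flattenings.} By Eq.~\eqref{eq:hess}, $\partial_{a\alpha}\partial_{c\beta}\Psi$ is a sum of eight terms of the form $n^{-2}S_{ac}S'_{\alpha\beta}$ or $n^{-2}S_{a\beta}S'_{c\alpha}$, with $\|S\|_F,\|S'\|_F\le C\sqrt n$. Arrange the numbers $\Omega'_{ac}\Gamma'_{\alpha\beta}\chi_{a\alpha,c\beta}$ into a matrix in two ways. The matrix $\mathcal M_1$ has rows $(a,c)$ and columns $(\alpha,\beta)$. The matrix $\mathcal M_2$ has rows $(a,\beta)$ and columns $(c,\alpha)$. The sum is bounded by $C(\|\mathcal M_1\|+\|\mathcal M_2\|)/n$. It is thus enough to show that both of
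\begin{align}
\tr(\mathcal M_1\mathcal M_1^\top)^2&=\sum\prod_{i,j=1}^2\Omega'_{a_ic_i}\Gamma'_{\alpha_j\beta_j}\,\chi_{a_i\alpha_j,c_i\beta_j},\label{eq:m1}\\
\tr(\mathcal M_2\mathcal M_2^\top)^2&=\sum\prod_{i,j=1}^2\Omega'_{a_ic_j}\Gamma'_{\alpha_j\beta_i}\,\chi_{a_i\alpha_j,c_j\beta_i}\label{eq:m2}
\end{align}
have expectation $o(n^4)$. Here the sums run over all eight indices.

In each sum, call the absolute value of the product of the $\Omega'$ factors the \emph{weight} of $(a_1,a_2,c_1,c_2)$. We will define \emph{good} quadruples, and show that the total weight is $O(n^2)$ while the bad quadruples have weight $o(n^2)$. The same definitions and bounds apply to the sample indices.

\emph{Eq.~\eqref{eq:m1}.} The weight is $(\Omega'_{a_1c_1})^2(\Omega'_{a_2c_2})^2$. A quadruple is good if no element of $\{a_1,c_1\}$ is a neighbor of an element of $\{a_2,c_2\}$. If we fix one index from each pair, the sum over the other two is at most $T^4$. Both bounds follow, the second by Eq.~\eqref{eq:nbr}.

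\emph{Eq.~\eqref{eq:m2}.} The weight is $\prod_{i,j}K_{a_ic_j}$, where $K_{ac}=|\Omega'_{ac}|$. A quadruple is good if no two of its four indices are neighbors. If we fix $(a_1,a_2)$, or $(c_1,c_2)$, the sum over the other two indices is at most $T^4$ by Cauchy--Schwarz. This bounds the total weight, and the weight of the quadruples in which one of these pairs are neighbors.

It remains to consider the case where $a_1$ and $c_1$ are neighbors, the other three cases being the same. Let $K_\e$ keep only the entries of $K$ at pairs of neighbors. By Cauchy--Schwarz and Eq.~\eqref{eq:nbr}, the symmetric matrix $K_\e$ has row sums $o(\sqrt n)$. The weight in question is therefore
\[\tr(K_\e K^3)\le\|K_\e\|\,\|K\|_F^3=o(n^2).\]

\emph{Conclusion.} The $\chi$ are bounded, so the terms with a bad neuron or sample quadruple contribute $o(n^4)$. If both quadruples are good, the entries used by different factors $\chi$ have correlations at most $\e$. By Lem.~\ref{lem:clt}, these terms contribute at most $C_Tn^4(\delta(\e)+o(1))$ in expectation. Let $n\to\infty$ and then $\e\to0$.
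\end{proof}

Integrating Eq.~\eqref{eq:deriv} over $[0,1]$ gives $\E\Psi(F_1)-\E\Psi(F_0)\to0$.

\subsection{Concentration}

We finish by showing that $\Var\Psi(F_t)\to0$. This variance is at most the sum of the expected conditional variances in $\Theta$ and in $\pi$.

By (T3), the covariance operator of $\Theta$ has norm at most $C\|\Omega\|\|\Gamma\|=o(n^2)$. Since $\Psi$ is $C/n$-Lipschitz, the variance in $\Theta$ tends to zero by (T2).

For the variance in $\pi$, put $U_t=\Xi_1\one\one^\top+\sqrt t\,U$. Taylor's formula and Eq.~\eqref{eq:h1} give
\[\sqrt d\,\big(\Psi(F_t')-\Psi(F_t)\big)=-\Psi'(F_t)[U_t\circ yx^\top]+O(\log^4d/\sqrt d).\]
The square of the main term is at most $C|y|^2|x|^2/n^2$. By Eq.~\eqref{eq:h1}, the coupling of Lem.~\ref{lem:dec} changes this term by $o_P(1)$. By Eq.~\eqref{eq:ui}, we may therefore compute its second moment as if $\pi$, $y$ and $x$ were independent. The term equals $-y^\top Sx$, where $S=\nabla\Psi(F_t)\circ U_t$ satisfies $\|S\|_F\le C/n$. By Eq.~\eqref{eq:yx}, its second moment is at most $C\|\Omega\|\|\Gamma\|/n^2=o(1)$. Now (T2) completes the proof of Thm.~\ref{thm:main}.\qed

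\section{Derivation of the self-consistent equations}\label{app:sce}

We consider a slightly more general model. Take matrices $\mathcal A\in\R^{n\times d}$ and $\mathcal X\in\R^{d\times m}$, and put $\Omega_1=\mathcal A\mathcal A^\top$ and $\Gamma_1=\mathcal X^\top\mathcal X$. For $r\ge2$, take any $\Omega_r,\Gamma_r\succeq0$. With $O$ Haar, let
\[M=\sum_{r\ge1}M_r,\qquad M_1=\sqrt{d/n}\,\mathcal AO\mathcal X,\qquad M_r=n^{-1/2}\Omega_r^{1/2}\Theta_r\Gamma_r^{1/2}.\]
The matrix $\Flin/\sqrt n$ has this law once the rows of $W$ and columns of $X$ are rescaled to norm $\sqrt d$. That rescaling is harmless by Assumption 1 and Eq.~\eqref{eq:pert}. At the cost of a rank-one change, we may take $O\in SO(d)$.

\paragraph{Bounded case: the fixed point.} Suppose first that $\sum_r\|\Omega_r\|$, $\sup_r\|\Gamma_r\|$ and all ratios of dimensions are at most $L$. Let $z=-\gamma$, with $\gamma$ large in terms of $L$. Consider the sequences $(p,q)$ with $0\le p_r\le\|\Omega_r\|$ and $0\le q_r\le L^2/\gamma$. Every positive solution of Eq.~\eqref{eq:sce} lies in this set. On it, the only root in $[1,2]$ of the equation for $\kappa$ is
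\[\kappa(p,q)=\frac2{1+\sqrt{1-4np_1q_1/d}}.\]
Eq.~\eqref{eq:sce} then defines matrices $P(p,q)$ and $Q(p,q)$, and through their traces a map of this set into itself. By the resolvent identity, increments satisfy
\[\|\delta P\|\le C\big(\|\delta q\|_{\ell^\infty}+\gamma^{-2}\|\delta p\|_{\ell^1}\big),\qquad\|\delta Q\|\le C\gamma^{-2}\big(\|\delta q\|_{\ell^\infty}+\|\delta p\|_{\ell^1}\big).\]
The map is therefore $C/\gamma$-Lipschitz for the norm $\|p\|_{\ell^1}+\gamma\|q\|_{\ell^\infty}$, and it has a unique fixed point.

\paragraph{Bounded case: the approximate equation.} Put $G=(M^\top M+\gamma)^{-1}$, $H=\gamma(MM^\top+\gamma)^{-1}$ and $J=GM^\top$. Then
\begin{equation}\label{eq:J}
JM=I-\gamma G,\qquad MJ=I-H,\qquad\delta J=G\,\delta M^\top H-J\,\delta M\,J.
\end{equation}
Let $B$ and $B'$ be deterministic with norm at most one. For $r\ge2$, Gaussian integration by parts gives
\begin{equation}\label{eq:sdg}
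\E\tr BJB'M_r=\tfrac1n\E\big[\tr(BG\Gamma_r)\tr(HB'\Omega_r)\big]+O(\|\Omega_r\|).
\end{equation}

For $r=1$, put $\Lambda_{ij}=e_ie_j^\top-e_je_i^\top$. Differentiate the $(i,j)$ entry of $O\mathcal XBJB'\mathcal A$ along $O\mapsto e^{u\Lambda_{ij}}O$. By invariance, the derivative has mean zero. Sum over $i$ and $j$, using $\sum_{i,j}(Y\Lambda_{ij}Y')_{ij}=\tr Y\tr Y'-\tr YY'^\top$. This gives
\begin{equation}\label{eq:sdh}
\E\tr BJB'M_1=\tfrac1n\E\big[\tr(BG\Gamma_1)\tr(HB'\Omega_1)\big]+\tfrac1d\E\big[\tr(BJM_1)\tr(JB'M_1)\big]+O(1).
\end{equation}
By (T2), all these traces have variance $O(1)$, and those containing $\Omega_r$ have variance $O(\|\Omega_r\|^2)$. The expectations therefore factorize within the stated errors.

Set $\hat p_r=\frac1n\E\tr\Omega_rH$, $\hat q_r=\frac1n\E\tr\Gamma_rG$ and $\tau=\frac1d\E\tr JM_1$. Since $\|J\|\le\gamma^{-1/2}$, we have $|\tau|\le1/4$. With $B=I$ and $B'=I$, Eq.~\eqref{eq:sdh} reads $\tau(1-\tau)=\frac nd\hat p_1\hat q_1+o(1)$. Hence $(1-\tau)^{-1}=\kappa(\hat p,\hat q)+o(1)$.

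Now take $B'=I$ with $B$ arbitrary, and then $B=I$ with $B'$ arbitrary. In each case solve Eq.~\eqref{eq:sdh} for its left side, add Eq.~\eqref{eq:sdg} over $r\ge2$, and use Eq.~\eqref{eq:J}. We obtain
\[\|\E G-Q(\hat p,\hat q)\|_1+\|\E H-P(\hat p,\hat q)\|_1=o(n).\]
So $(\hat p,\hat q)$ is an approximate fixed point of the contraction, and it lies within $o(1)$ of the true one. Together with the variance bound, this proves $\frac1n\tr B(G-Q)\to0$ and $\frac1n\tr B'(H-P)\to0$ in probability at $z=-\gamma$.

\paragraph{Analytic continuation.} Fix $n$. The matrices of Thm.~\ref{thm:sce} are then bounded in the above sense, since $\sum_r\|\Omega_r\|\le\sum_a\eta(b_a)$ and $\|\Gamma_r\|\le m$. Tensor $\mathcal A$, $\mathcal X$, $\Omega_r$ and $\Gamma_r$ with $I_\ell$, and let $G^{(\ell)}$ be the resolvent of the resulting model. Its equations have the solution $(P\otimes I_\ell,Q\otimes I_\ell,\kappa)$. The bounded case shows that, for every $B$ and all sufficiently negative $z$,
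\begin{equation}\label{eq:lift}
\tr BQ(z)=\lim_{\ell\to\infty}\tfrac1\ell\,\E\tr\big[(B\otimes I_\ell)\,G^{(\ell)}(z)\big].
\end{equation}
By Vitali's theorem, the limit exists on all of $\mathbb C\setminus[0,\infty)$. It continues $Q$ analytically, with $\|Q(z)\|\le1/\operatorname{dist}(z,[0,\infty))$ and $Q(z)\succeq0$ for $z<0$. The same argument continues $P$. A second application of Vitali's theorem, along almost surely convergent subsequences, gives $G\simeq Q$ in the bounded case.

\paragraph{Removing the bounds.} Under Assumptions 1 and 3, we reach the bounded case in three steps. First pass to finitely many activations, as in Lem.~\ref{lem:red}. Then drop the terms with $r>r_0$. Finally, cap at a large constant the singular values of $W/\sqrt d$, $X/\sqrt d$ and the remaining Hadamard powers.

These steps change $M$ by a matrix of rank at most $\e n$, plus a matrix with mean square Frobenius norm at most $C\e n$. The same steps change the tensored model by $\ell$ times these amounts. By Eqs.~\eqref{eq:pert} and \eqref{eq:lift}, both $\frac1m\tr BG(z)$ and $\frac1m\tr BQ(z)$ change by at most $C\sqrt\e$ in $L^1$. Letting $\e\to0$ proves Thm.~\ref{thm:sce}.\qed

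\begin{remark}\label{rem:gauss}
The same proof applies to $F^{\rm white}$. It also applies when $M_1$ is Gaussian, of the same form as the other $M_r$. In that case Eq.~\eqref{eq:sdg} holds for $r=1$, and the result is Eq.~\eqref{eq:sce} with its last line replaced by $\kappa=1$.
\end{remark}

\section{Proofs of the corollaries}\label{app:cor}

\begin{proof}[Proof of Cor.~\ref{cor:white}]
The eigenvalues of $\Gamma\circ\Gamma$ are nonnegative with mean one. Near orthogonality is therefore equivalent to $\|\Gamma\circ\Gamma-I\|_1=o(m)$. By (T3), this gives $\|\Gamma^{\circ r}-I\|_1=o(m)$ for every $r\ge2$, and likewise for $\Omega$. After passing to finitely many activations, (T3) and Eq.~\eqref{eq:pert} let us replace all Hadamard powers in $\Theta$ by the identity. The result has the law of $F^{\rm white}$.

If the off-diagonal entries of $\Gamma$ are at most $\e$ in absolute value, write $\Gamma\circ\Gamma-I=\Gamma\circ(\Gamma-I)$ and split the first factor at level $T$. This gives
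\[\|\Gamma\circ\Gamma-I\|_1\le\e Tm+2\tr(\Gamma-T)_+,\]
which proves the last claim.

For necessity, suppose only that $F$ and $F^{\rm white}$ have the same asymptotic spectrum for every single activation $f\in C_c^\infty$. By Thm.~\ref{thm:main}, so do $\Flin$ and $F^{\rm white}$. Let $f\to h_2$ in Gaussian $L^2$. By Eq.~\eqref{eq:pert}, the spectrum of
\[\tfrac1n(\Gamma^{\circ2})^{1/2}\,\Theta_2^\top\,\Omega^{\circ2}\,\Theta_2\,(\Gamma^{\circ2})^{1/2}\]
converges to the Marchenko--Pastur law, whose second moment is $1+\psi/\phi$.

Along any subsequence, we can extract a further one on which the spectra of $\Omega^{\circ2}$ and $\Gamma^{\circ2}$ converge to the laws of some variables $u$ and $u'$. By uniform integrability, $\E u=\E u'=1$. Capping the eigenvalues of both matrices at $T$ can only decrease each eigenvalue of the product. The capped product has bounded spectral moments. With $u_T=\min(u,T)$ and $u_T'=\min(u',T)$, Wick's formula for its second moment gives
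\[(\E u_T)^2\,\E u_T'^2+\tfrac\psi\phi\,\E u_T^2\,(\E u_T')^2\le1+\tfrac\psi\phi.\]
Letting $T\to\infty$ forces $\E u^2=\E u'^2=1$. Hence $u=u'=1$.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:iid}]
\emph{The assumptions on $W$.} The conditions on the norms, the entries and $W\one$ hold in probability by the law of large numbers. Approximate the entries in $L^2$ by bounded ones with mean $0$ and variance $1$. This changes $\Omega$ by an arbitrarily small multiple of $n$ in trace norm. For bounded entries, with probability tending to one, $\Omega$ has bounded norm and uniformly small off-diagonal entries. Thus $\Omega$ is uniformly integrable and nearly orthogonal in probability.

We may pass to subsequences along which all of this holds almost surely. Apply Thm.~\ref{thm:main} conditionally on $W$, with $\Pi$ Haar if $W$ is Gaussian. By the proof of Cor.~\ref{cor:white}, both directions of the claim follow once we show that the transforms of $F^{\rm white}$ converge to $s$ and $\tilde s$, whether or not $\Gamma$ is nearly orthogonal.

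\emph{Reduction to Gaussian $W$.} For this step, Eq.~\eqref{eq:pert} lets us assume that $\Xi_1$ and $X/\sqrt d$ have bounded norm and that $W$ has bounded entries. Changing $W_{ak}$ moves $F^{\rm white}$ along a rank-one matrix of bounded norm. The third derivative of $\Psi$ in this entry is therefore $O(n^{-5/2})$. Replacing the entries one at a time by Gaussians, as in \cite{Chatterjee}, changes the first two moments of $\Psi$ by $O(n^{-1/2})$.

Rem.~\ref{rem:gauss} now applies, with $\Omega_1=\Xi_1^2$. The numbers $s_m=\frac1m\tr Q$ and $\tilde s_m=\frac1m\tr\Gamma Q$ solve Eq.~\eqref{eq:alp}, with $m/n$ in place of $\psi/\phi$ and with the empirical laws of the biases and of the spectrum of $\Gamma$. By analytic continuation, this is true at every $z=-\gamma<0$.

\emph{Passage to the limit.} Every positive solution satisfies $C_0s+C_1\tilde s=1$, that is,
\begin{equation}\label{eq:id}
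1-\gamma s=\tfrac\phi\psi\,\E\big[1-1/D(B)\big],
\end{equation}
and the same holds for the empirical version. Since $Q$ is a decreasing function of $\Gamma$ and $\tr\Gamma=m$, we have $0<\tilde s_m\le s_m\le1/\gamma$. Pass to a convergent subsequence.

If $s_m\to0$, the two sides of Eq.~\eqref{eq:id} tend to $1$ and $0$. So $s_m$ has a positive limit, and $C_0\le1/s_m$ stays bounded. If $\tilde s_m\to0$, then $C_1\to\infty$, and the equation for $\tilde s$ gives $\liminf C_1\tilde s_m\ge\mu_X((0,\infty))>0$. But $C_1\tilde s_m$ is the empirical mean of the bounded quantity $\zeta\tilde s_m/D$, and this mean tends to zero. So both limits are positive. All integrands in Eq.~\eqref{eq:alp} are then bounded and continuous in $S$ and $(\eta,\zeta)$, and the limits solve that equation.

\emph{Uniqueness.} The right sides of the equations for $s$ and $\tilde s$ are nondecreasing in $(s,\tilde s)$ and at most $1/\gamma$. Iteration from $(1/\gamma,1/\gamma)$ therefore gives a solution that dominates every positive solution. The left side of Eq.~\eqref{eq:id} is strictly decreasing in $s$, and the right side is increasing in $D$. So every positive solution has the same $s$ and the same $D$ as the maximal one, and hence the same $\tilde s$. The whole sequence thus converges for $z<0$, and Vitali's theorem extends the convergence to all $z\notin[0,\infty)$.
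\end{proof}

\end{document}
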